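\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textbf{#1:}}\par\nobreak\smallskip\noindent}

\begin{document}

\title{A Short Proof of the Strong Converse for Testing Against Independence over a Noisy Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed testing against independence (TAI) over a discrete memoryless channel is considered, with finite source and channel alphabets. Sreekumar and G\"und\"uz showed that the optimal type II error-exponent is the same for every type I error constraint in $(0,1)$. We give a short proof of this strong converse by running the weak converse separately on each sample path, with the time index as the auxiliary random variable. The main probabilistic tool is the orthogonality of martingale differences. No change of measure, blowing-up lemma, hypercontractivity or variational formula is needed. The proof allows zeros in the source distribution and in the channel matrix, and gives a converse with an $O(\sqrt n)$ remainder at blocklength $n$.
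\end{abstract}

\section{Introduction}
Hypothesis testing (HT) under a communication constraint goes back to Ahlswede and Csisz\'ar \cite{AC}. An \textit{observer} describes a source $U^n$ to a \textit{detector}, which holds a second source $V^n$ and has to decide how the two are jointly distributed. In \textit{testing against independence} (TAI), the hypotheses are
\begin{subequations}
\begin{align}
H_0:&~(U^n,V^n)\sim \prod\nolimits_{i=1}^n P_{UV},\\
H_1:&~(U^n,V^n)\sim \prod\nolimits_{i=1}^n (P_U\times P_V),
\end{align}
\end{subequations}
where $P_U$ and $P_V$ are the marginals of $P_{UV}$. For a noiseless link of limited rate, \cite{AC} gives the optimal error-exponent together with a strong converse.

We consider the model of Sreekumar and G\"und\"uz \cite{SG-weak}, in which the link is a discrete memoryless channel (DMC) $P_{Y|X}$ of capacity $C$. All alphabets are finite, and logarithms are natural. Letters of probability zero under $P_U$ or $P_V$ are discarded. The observer draws the channel input from a stochastic encoder $f_n(x^n|u^n)$. The detector sees $V^n$ and the channel output $Y^n$, and accepts $H_0$ with probability $g_n(Y^n,V^n)\in[0,1]$.

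Unless stated otherwise, probabilities and expectations refer to $H_0$. Under $H_1$, the sequences $Y^n$ and $V^n$ keep their distributions but become independent. The type I and type II error probabilities are therefore
\begin{align}
\alpha_n&=1-\E\,[g_n(Y^n,V^n)],\notag\\
\beta_n&=\sum_{y^n,v^n}P_{Y^n}(y^n)P_{V^n}(v^n)\,g_n(y^n,v^n).\label{beta}
\end{align}

\begin{definition}
For $\epsilon\in(0,1)$, the optimal error-exponent $\kappa(\epsilon)$ is the supremum of $\liminf_{n\to\infty}-\frac1n\log\beta_n$ over all sequences $(f_n,g_n)$ with $\alpha_n\le\epsilon$.
\end{definition}

Let
\begin{align}
\theta:=\sup\{I(V;W):~I(U;W)\le C,~V-U-W\},\label{theta}
\end{align}
where $(U,V)\sim P_{UV}$ and $W$ ranges over random variables (r.v.'s) with finite alphabets of any size. The identity $\lim_{\epsilon\to0}\kappa(\epsilon)=\theta$ is proved in \cite[Proposition 7]{SG-weak}. The strong converse \cite[Theorem 4]{SG} states that $\kappa(\epsilon)=\theta$ for all $\epsilon\in(0,1)$. Our purpose is to prove it in a simpler way.

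The proof in \cite{SG} combines the blowing-up lemma with the change of measure method of Tyagi and Watanabe \cite{TW}.\footnote{Its blowing-up step uses $P_{Y^n|X^n}(\tilde y^n|x^n)\,p^{\,l}\le P_{Y^n|X^n}(y^n|x^n)$ for outputs at Hamming distance at most $l$, where $p$ is the least positive transition probability. This inequality can fail if $P_{Y|X}$ has zero entries. The proof given here covers such channels as well.} The simplest earlier proof that we know is due to Zhou and Cao \cite{ZC}, who treat a more general model with a privacy constraint and dispense with blowing up. Both proofs truncate the distribution, describe $\theta$ by supporting hyperplanes, and single-letterize a functional in which the Markov constraint is replaced by a penalty. They then remove the penalty by means of a cardinality bound and continuity estimates for entropy. For noiseless links, Hamad, Wigger and Sarkiss \cite{HWS} avoid the variational formulas by truncating to typical sequences and recovering the Markov chains in the limit. Also for a noiseless link, Liu, van Handel and Verd\'u \cite{LHV} obtain an $O(\sqrt n)$ remainder from reverse hypercontractivity.

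The present proof leaves the distribution unchanged, so the Markov chain never has to be restored. Consider the posteriors $\pi_i$ of $U_i$ given $(U^{i-1},Y^n)$. On each sample path, we read the list $\pi_1,\dots,\pi_n$ as a test channel from $W=i$ to $U$. Martingale sums of order $\sqrt n$ measure how far this test channel is from being admissible in \eqref{theta}, and one extra letter for $W$ makes it exactly admissible.

The ingredients are familiar. The conditioning on $(U^{i-1},Y^n)$ is that of the classical weak converse \cite{AC}. Viewing $W$ as a decomposition of $P_U$ into posteriors goes back at least to Witsenhausen and Wyner \cite{WW}. To our recollection, a marginal is also repaired by an extra letter in a continuity estimate of \cite{LHV}. The channel is handled as in Wolfowitz's strong converse \cite[Sec.~5.8]{Gallager}, together with a standard information-spectrum inequality \cite{Han}. Oohama \cite{Oohama} applied information densities to the related one-helper problem, bounding their exponential moments recursively. What we have not found in earlier work is the pathwise choice of the auxiliary r.v., and the short proof that results from it.

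The converse quotes one textbook fact \cite[Theorem 4.5.1]{Gallager}: the output distribution $Q$ of a capacity-achieving input satisfies
\begin{align}
D(P_{Y|X=x}\|Q)\le C\quad\text{for every input }x.\label{kkt}
\end{align}
It also uses two elementary lemmas. The first is standard.

\begin{lemma}\label{mart}
Let $\F_0\subseteq\dots\subseteq\F_n$ be $\sigma$-fields, and let $\xi_i$ be $\F_i$-measurable with $\E\,\xi_i^2\le b$. Then
\begin{align}
\E\,\Big|\sum_{i=1}^n\xi_i-\sum_{i=1}^n\E[\xi_i|\F_{i-1}]\Big|\le\sqrt{bn}.\notag
\end{align}
\end{lemma}
\begin{IEEEproof}
The r.v.'s $\xi_i-\E[\xi_i|\F_{i-1}]$ are orthogonal and have second moments at most $b$. Apply the Cauchy--Schwarz inequality to their sum.
\end{IEEEproof}

We apply Lemma \ref{mart} to indicators and to r.v.'s of the form $\xi=\log\big(P_{Z|T}(Z|T)/r(Z)\big)$. Here $Z$ takes values in a finite set $\mathcal Z$, and $r$ is a fixed distribution with $r(Z)>0$ almost surely. Since $p\log^2p\le1$ on $(0,1]$, such an r.v. satisfies
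\begin{align}
\E\,\xi^2\le 2|\mathcal Z|+2\max_{z:\,r(z)>0}\log^2 r(z),\label{moment}
\end{align}
whatever the conditioning variable $T$ is.

The second lemma is deterministic. Write $K:=P_{V|U}$, and let $\pi K$ be the output distribution of $K$ for the input distribution $\pi$.

\begin{lemma}\label{pad}
Let $C>0$. There is a $\delta>0$, depending only on $P_U$ and $C$, such that the following holds. If $s>0$ and the distributions $\pi_1,\dots,\pi_n$ on $\Ucal$ satisfy
\begin{align}
\sum_{i=1}^nD(\pi_i\|P_U)\le nC+s,\quad\Big\|\sum_{i=1}^n(\pi_i-P_U)\Big\|_1\le s,\notag
\end{align}
then $\sum_{i=1}^nD(\pi_iK\|P_V)\le(n+s/\delta)\,\theta$.
\end{lemma}
\begin{IEEEproof}
Since $P_U$ is positive, we can choose $\delta\in(0,C/2]$ such that every real vector $\pi$ with entries summing to one and $\|\pi-P_U\|_1\le\delta$ is a distribution with $D(\pi\|P_U)\le C/2$. Put $m:=s/\delta$. Then
\begin{align}
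\pi_0:=P_U-\frac1m\sum_{i=1}^n(\pi_i-P_U)\notag
\end{align}
is such a vector. Let $W$ equal $0$ with probability $m/(n+m)$, and each of $1,\dots,n$ with probability $1/(n+m)$. Given $W=i$, draw $U$ from $\pi_i$, and then draw $V$ from $K(\cdot|U)$. By the choice of $\pi_0$, the marginal of $U$ is exactly $P_U$. Hence $(U,V)\sim P_{UV}$ and $V-U-W$. As $s\le mC/2$,
\begin{align}
(n+m)I(U;W)&=mD(\pi_0\|P_U)+\sum\nolimits_{i=1}^nD(\pi_i\|P_U)\notag\\
&\le mC/2+nC+s\le(n+m)C.\notag
\end{align}
So $W$ is admissible in \eqref{theta}, and
\begin{align}
\sum\nolimits_{i=1}^nD(\pi_iK\|P_V)\le(n+m)I(V;W)\le(n+m)\theta.\notag
\end{align}
\end{IEEEproof}

\section{Main result}
\begin{theorem}\label{main}
For TAI with any source $P_{UV}$ and any DMC $P_{Y|X}$ on finite alphabets,
\begin{align}
\kappa(\epsilon)=\theta\quad\text{for all }\epsilon\in(0,1).\notag
\end{align}
Moreover, there is a constant $c$, depending only on $P_{UV}$ and $P_{Y|X}$, such that for all $n\ge1$ and $\epsilon\in(0,1)$, every pair $(f_n,g_n)$ with $\alpha_n\le\epsilon$ satisfies
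\begin{align}
-\log\beta_n\le n\theta+\frac{c\sqrt n}{1-\epsilon}+\log\frac1{1-\epsilon}.\label{bound}
\end{align}
\end{theorem}
\begin{IEEEproof}
The inequality $\kappa(\epsilon)\ge\theta$ is the known direct part \cite{SG-weak}, whose proof is recalled in Appendix \ref{direct}. It remains to prove \eqref{bound}.

Let $\imath(A;B):=\log\big(P_{A|B}(A|B)/P_A(A)\big)$ denote the information density. Write $A\lesssim B$ if $\E(A-B)^+$ is at most $\sqrt n$ times a constant that depends only on $P_{UV}$ and $P_{Y|X}$. This relation is transitive. We will show that
\begin{align}
\imath(V^n;Y^n)\lesssim n\theta.\label{goal}
\end{align}
If $C=0$, then $Y^n$ is independent of $V^n$ and \eqref{goal} is trivial, so assume $C>0$.

\step{Passing to the posteriors}%
Let $\F_i:=\sigma(U^i,V^i,Y^n)$, and define the random distributions
\begin{align}
\pi_i(u):=\Prob(U_i=u\,|\,U^{i-1},Y^n).\notag
\end{align}
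Given $(U^n,Y^n)$, the $V_j$ are independent with distributions $K(\cdot|U_j)$. Therefore
\begin{align}
\Prob(U_i=u,V_i=v\,|\,\F_{i-1})=\pi_i(u)K(v|u).\label{law}
\end{align}
With $\rho_i(v):=\Prob(V_i=v\,|\,V^{i-1},Y^n)$, the chain rule gives
\begin{align}
\imath(U^n;Y^n)&=\sum\nolimits_{i=1}^n\log\frac{\pi_i(U_i)}{P_U(U_i)},\notag\\
\imath(V^n;Y^n)&=\sum\nolimits_{i=1}^n\log\frac{\rho_i(V_i)}{P_V(V_i)}.\notag
\end{align}
By \eqref{law}, the conditional means of the $i$-th summands given $\F_{i-1}$ are $D(\pi_i\|P_U)$ and $D(\pi_iK\|P_V)-D(\pi_iK\|\rho_i)$, respectively. As $D(\pi_iK\|\rho_i)\ge0$, Lemma \ref{mart} and \eqref{moment} yield
\begin{align}
\sum\nolimits_{i=1}^nD(\pi_i\|P_U)&\lesssim\imath(U^n;Y^n),\label{U}\\
\imath(V^n;Y^n)&\lesssim\sum\nolimits_{i=1}^nD(\pi_iK\|P_V).\label{V}
\end{align}
The indicator of $\{U_i=u\}$ has conditional mean $\pi_i(u)$ given $\F_{i-1}$, and $P_U(u)$ given $U^{i-1}$. Applying Lemma \ref{mart} with each of these two filtrations and summing over $u$, we get
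\begin{align}
\E\,\Big\|\sum\nolimits_{i=1}^n(\pi_i-P_U)\Big\|_1\le2|\Ucal|\sqrt n.\label{marg}
\end{align}

\step{Accounting for the channel}%
Let $\Lambda:=\sum_{i=1}^n\log\big(P_{Y|X}(Y_i|X_i)/Q(Y_i)\big)$. By \eqref{kkt}, its $i$-th summand is almost surely finite and has conditional mean at most $C$ given $(X^n,Y^{i-1})$. Hence $\Lambda\lesssim nC$ by Lemma \ref{mart} and \eqref{moment}. Next, summing over the triples $(u^n,x^n,y^n)$ of positive probability,
\begin{align}
&\E\,e^{\imath(U^n;Y^n)-\Lambda}\notag\\
&\quad=\sum f_n(x^n|u^n)\,P_{U^n|Y^n}(u^n|y^n)\prod\nolimits_{i=1}^nQ(y_i)\le1.\notag
\end{align}
Since $t^+\le e^t$, this gives $\imath(U^n;Y^n)\lesssim\Lambda$. Together with \eqref{U}, we obtain
\begin{align}
\sum\nolimits_{i=1}^nD(\pi_i\|P_U)\lesssim nC.\label{rate}
\end{align}

\step{Single-letterization on each sample path}%
On every sample path, the hypotheses of Lemma \ref{pad} hold with $s$ equal to
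\begin{align}
S:=1+\Big(\sum_{i=1}^nD(\pi_i\|P_U)-nC\Big)^{+}+\Big\|\sum_{i=1}^n(\pi_i-P_U)\Big\|_1.\notag
\end{align}
By \eqref{marg} and \eqref{rate}, $S\lesssim0$. So \eqref{V} and Lemma \ref{pad} give
\begin{align}
\imath(V^n;Y^n)\lesssim\sum_{i=1}^nD(\pi_iK\|P_V)\le n\theta+\frac{\theta S}{\delta}\lesssim n\theta,\notag
\end{align}
which is \eqref{goal}.

\step{Bounding the type II error probability}%
Abbreviate $\imath:=\imath(V^n;Y^n)$ and $g:=g_n(Y^n,V^n)$, and let $a:=\E\,g\ge1-\epsilon$. By \eqref{goal}, there is a constant $c$ with
\begin{align}
\E[g\,\imath]\le an\theta+\E(\imath-n\theta)^+\le an\theta+c\sqrt n.\notag
\end{align}
By \eqref{beta} and Jensen's inequality with the weights $g/a$,
\begin{align}
\beta_n\ge\E[g\,e^{-\imath}]\ge a\,e^{-\E[g\,\imath]/a}\ge a\,e^{-n\theta-c\sqrt n/a}.\notag
\end{align}
This proves \eqref{bound}. Dividing by $n$ and letting $n\to\infty$ gives $\kappa(\epsilon)\le\theta$.
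\end{IEEEproof}

\section{Conclusion}
For finite alphabets, the strong converse for TAI over a DMC follows from the chain rule and a second moment bound, once the auxiliary r.v. is chosen after the sample path is known. The channel enters only through the estimate $\imath(U^n;Y^n)\lesssim nC$. In particular, with $n$ source samples and at most $\tau n$ channel uses for a fixed $\tau$, the same converse holds with $\tau C$ in place of $C$ in \eqref{theta} and with $c$ depending also on $\tau$.

We have not tried to optimize the dependence of \eqref{bound} on $\epsilon$. For exponents above $\theta$ it gives $1-\alpha_n=O(n^{-1/2})$, rather than exponential decay. The argument also relies on the product form of the alternate hypothesis, and does not address general distributed HT over a DMC.

\begin{appendices}
\section{The direct part}\label{direct}
For completeness, we recall the separation argument of \cite{AC,SG-weak} for $\kappa(\epsilon)\ge\theta$. If $C=0$, then $\theta=0$ and it suffices to always accept $H_0$. Let $C>0$, and let $W$ be admissible in \eqref{theta}, with $P_W$ positive. Erasing $W$ independently with probability $t$ multiplies both $I(U;W)$ and $I(V;W)$ by $1-t$. Since $t$ can be arbitrarily small, we may assume that $I(U;W)<R<C$ for some $R$.

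Fix $\eta,\gamma>0$. We use two standard facts \cite[Ch.~3]{EK}.
\begin{itemize}
\item \textit{Covering lemma.} As $R>I(U;W)$, there are words $w^n(j)$, $1\le j\le\lceil e^{nR}\rceil$, and an index $J=J(U^n)$ such that, with probability tending to one, the joint type of $(U^n,w^n(J))$ is entrywise within a factor $1\pm\gamma$ of $P_{UW}$.
\item \textit{Channel coding theorem.} As $R<C$, the index $J$ can be sent over the DMC so that the decoded index $\hat J$ equals $J$ with probability tending to one.
\end{itemize}
The detector accepts $H_0$ if and only if $L(\hat J)\ge n(I(V;W)-\eta)$, where
\begin{align}
L(j):=\sum\nolimits_{i=1}^n\log\frac{P_{V|W}(V_i|w_i(j))}{P_V(V_i)}.\notag
\end{align}
Under $H_1$, $V^n$ is independent of $\hat J$, so $e^{L(\hat J)}$ has mean one. Markov's inequality gives $\beta_n\le e^{-n(I(V;W)-\eta)}$.

Under $H_0$, condition on a value of $U^n$ for which the covering succeeds. Then $L(J)$ is a sum of independent, uniformly bounded terms, and its mean is $n(I(V;W)+O(\gamma))$. For $\gamma$ small compared with $\eta$, Chebyshev's inequality shows that $\alpha_n\to0$. For the finitely many $n$ with $\alpha_n>\epsilon$, always accept $H_0$ instead. Letting $\eta\to0$ and taking the supremum over $W$ gives $\kappa(\epsilon)\ge\theta$.
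\end{appendices}

\end{document}
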